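# Rank-$k$ Decomposition of Hermitian Matrices of Large Rank: The Sharp Number of Equal Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai, Huang and Zhang decomposed a positive semidefinite matrix into rank-one terms that share equally its inner products with three Hermitian matrices, two terms being exempt for the third matrix. We extend their theorem to terms of rank at most $k$, for every $k$. Let $X\succeq0$ have rank $r$, and let $N$ be at least $r/k$ and at least an explicit threshold $N_0(k)$. Then $X$ is a sum of $N$ positive semidefinite terms of rank at most $k$ that share equally its inner products with any $k^2+2k-1$ given Hermitian matrices, and $N-2$ of the terms also do so for one further matrix. Nothing is assumed about the given matrices. The number of matrices, the two exempt terms and the bound $N\ge r/k$ are all optimal. Our threshold, $10^7(k+1)^{27}$ for $k\ge2$, is presumably far from optimal, but some threshold growing with $k$ is necessary. For $k^2+2k-1$ matrices and $N\ge2(r-k)$, no threshold is needed.

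**Keywords:** positive semidefinite Hermitian matrix, matrix decomposition, Barvinok–Pataki bound, semidefinite programming.

**Mathematics Subject Classification:** 90C22, 15A60, 52A20.

## 1 Introduction

A series of papers ([17, 12, 3, 2]) has studied how to split a positive semidefinite matrix $X$ into rank-one terms that take equal shares of prescribed inner products $A_j\bullet X$. After scaling, each such term satisfies the same linear constraints as $X$. A solution of a semidefinite relaxation then yields solutions of the underlying quadratic program.

Sturm and Zhang [17] obtained such a decomposition for one real symmetric matrix, and Huang and Zhang [12] for two complex Hermitian matrices. Ai and Zhang [3] added a second real matrix at the cost of two exempt terms, and Ai, Huang and Zhang [2] added a third complex matrix at the same cost. Damm and Faßbender [8] proved these results in the language of zero diagonals. He, Jiang and Zhu [11] treated four matrices over the quaternions. Over the complex numbers the sequence ends at three: with four matrices, even one rank-one term with the right inner products may fail to exist [8, Remark 16].

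Another line of work allows higher rank but produces a single matrix. By the bound of Barvinok [6] and Pataki [16], a feasible system of $k^2+2k$ linear equations on the Hermitian positive semidefinite cone has a solution of rank at most $k$. Under boundedness and dimension assumptions, one more equation is allowed [4, 7, 1]. These results give no decomposition of $X$ with equal shares, and no decomposition in which the ranks add up to $\operatorname{rank}X$. Equal weights do occur in Dobbins's theorem [9], by which a point of a $d$-dimensional polytope is the barycenter of $d$ points on its edges. The dimension of our feasible sets, however, can be of order $r^2$, where $r=\operatorname{rank}X$.

We show that, for large $r$, the theorem of [2] holds with rank $k$ in place of rank one and $k^2+2k$ matrices in place of three, using the least possible number $\lceil r/k\rceil$ of terms. Thus a decomposition of the whole of $X$, up to two exempt terms, tolerates as many equations as the Barvinok–Pataki bound. For $k=1$ this is the known theorem, whose counts cannot be improved. The new cases are $k\ge2$.

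Section 2 states three theorems and shows by examples which of their constants are sharp. Section 3 derives the theorems from three technical results, which are proved in the appendices. Sections 4 and 5 give consequences, and Section 6 discusses computation.

**Notation.** We write $\mathcal H^n$ for the $n\times n$ Hermitian matrices, $\mathcal H^n_+$ for the positive semidefinite ones, and $A\bullet Y=\operatorname{tr}(AY)$. For the list of matrices $A_j$ under discussion, $\mathcal A(Y)$ is the vector with entries $A_j\bullet Y$. The orthogonal projection onto a subspace $E$ is $P_E$, and the *compression* of $A$ to $E$ is $P_EAP_E$, regarded as an operator on $E$. Throughout, $k\ge1$ is an integer and
$$q=k+1,\qquad m=k^2+2k=q^2-1 .$$

## 2 The Main Results

Put $N_0(1)=2$ and $N_0(k)=10^7(k+1)^{27}$ for $k\ge2$.

**Theorem 2.1.** *Let $A_1,\dots,A_m\in\mathcal H^n$, where $m=k^2+2k$, and let $X\in\mathcal H^n_+$ have rank $r$. For every integer $N\ge\max\{r/k,\,N_0(k)\}$ there is a decomposition $X=\sum_{i=1}^NX_i$, with $X_i\succeq0$ and $\operatorname{rank}X_i\le k$, such that*
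$$\begin{cases}A_j\bullet X_i=A_j\bullet X/N,& j=1,\dots,m-1,\quad i=1,\dots,N;\\ A_m\bullet X_i=A_m\bullet X/N,& i=1,\dots,N-2.\end{cases}\tag{2.1}$$

Taking $k=1$ and $N=r\ge3$ gives the decomposition in [2, Theorem 2.1]. The condition $N\ge r/k$ is necessary because rank is subadditive. If only one term is wanted, a much smaller threshold suffices.

**Theorem 2.2.** *Let $A_1,\dots,A_m\in\mathcal H^n$, and let $X\in\mathcal H^n_+$ have rank $r>3k(k+1)^4$. There is $Y\succeq0$ of rank $k$ such that $X-Y\succeq0$, $\operatorname{rank}(X-Y)=r-k$, and*
$$A_j\bullet Y=\tfrac kr\,A_j\bullet X,\qquad j=1,\dots,m .$$

The third theorem covers small ranks, at the price of more terms.

**Theorem 2.3.** *Let $A_1,\dots,A_{m-1}\in\mathcal H^n$, and let $X\in\mathcal H^n_+$ have rank $r$. For every positive integer $N\ge2(r-k)$ there is a decomposition $X=\sum_{i=1}^NX_i$, with $X_i\succeq0$ and $\operatorname{rank}X_i\le k$, such that $A_j\bullet X_i=A_j\bullet X/N$ for all $i$ and all $j\le m-1$.*

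Examples 1 and 2, which enlarge the familiar $2\times2$ obstructions, show that the counts are sharp for every $k$, however large $N$ is. Example 3 shows that a threshold is needed.

**Example 1.** Let $X=I_r$ with $r\ge q$. Let $A_1,\dots,A_m$ be a basis of the traceless Hermitian matrices supported on the leading $q\times q$ block, so that $\mathcal A(X)=0$. If $Y\succeq0$ has rank at most $k$ and $\mathcal A(Y)=0$, then its leading block is a singular multiple of $I_q$, hence zero. The leading blocks of the terms $X_i$ sum to $I_q$, so at least two of them are nonzero. Therefore $N-2$ cannot be replaced by $N-1$ in (2.1), and Theorem 2.3 fails for $m$ matrices.

**Example 2.** Add $A_{m+1}=I_q\oplus0$ to Example 1. The first $m$ equations force $A_{m+1}\bullet Y=0$, whereas $A_{m+1}\bullet X=q$. So with $m+1$ matrices, not even one term of rank at most $k$ has the required inner products.

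**Example 3.** Let $2\le N\le k/2+1$, $r=Nk$ and $X=I_r$. The matrices $e_1y^{\rm H}+ye_1^{\rm H}$, $y\in\mathbf C^r$, form a real space of dimension $2r-1\le m-1$. Let $A_1,\dots,A_{m-1}$ span it. Then (2.1) gives $X_ie_1=e_1/N$. On the other hand, write $X_i=F_iF_i^{\rm H}$, where $F_i$ has $k$ columns. The square matrix $[F_1,\dots,F_N]$ is unitary, so each $X_i$ is a projection and cannot have the eigenvalue $1/N$. Hence, for $k\ge2$, every valid threshold exceeds $k/2+1$. We do not know its least value.

## 3 Proofs of the Main Results

We use the following normalization repeatedly. For any $\nu\ge\operatorname{rank}X$, write $X=VV^{\rm H}$, where $V$ has $\nu$ columns. The map $Y\mapsto VYV^{\rm H}$ sends $I_\nu$ to $X$, preserves positive semidefiniteness and does not increase rank. Moreover $A_j\bullet VYV^{\rm H}=(V^{\rm H}A_jV)\bullet Y$. So, when decomposing $X$, we may assume that $X=I_\nu$.

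Three tools are needed. The first halves the excess of the rank over $\kappa$.

**Lemma 3.1.** *Let $\kappa\ge1$ and $e\ge0$ be integers, and let $\mathcal A$ consist of at most $(\kappa+1)^2-2$ matrices. Every $Y\succeq0$ of rank at most $\kappa+e$ is a sum $Y_1+Y_2$ of positive semidefinite matrices of rank at most $\kappa+\lfloor e/2\rfloor$ with $\mathcal A(Y_1)=\mathcal A(Y_2)$.*

The second finds a subspace that carries its exact share and on most of which the $A_j$ are scalar.

**Lemma 3.2.** *Let $L\ge1$ be an integer, $\ell=q^4(3+k(L-1))$, and $n>kL\ell$. For any $A_1,\dots,A_m\in\mathcal H^n$ there are subspaces $Z\subseteq E\subseteq\mathbf C^n$, of dimensions $(L-1)k$ and $Lk$, such that*
$$\mathcal A(P_E)=\tfrac{Lk}{n}\,\mathcal A(I_n)$$
*and the compression of each $A_j$ to $Z$ is a multiple of the identity.*

The third is Theorem 2.1 with a wasteful number of terms.

**Proposition 3.3.** *Let $M$ be a power of two, $\operatorname{rank}X\le Mq$, and $N=486q^5M$. Then the conclusion of Theorem 2.1 holds.*

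These are proved in Appendices A, B and C, respectively.

### 3.1 Proof of Theorem 2.1

Assume $X=I_{Nk}$. For $k=1$, the assertion is [2, Theorem 2.1] if $N\ge3$ and [12, Theorem 2.1] if $N=2$. Let $k\ge2$. As in Example 3, the terms must be projections of rank $k$, so (2.1) is unaffected when multiples of the identity are added to the $A_j$.

Let $M$ be the power of two with $3q^6\le M<6q^6$, and put
$$N_1=3q^4,\qquad N_2=486q^5M,\qquad L=N_2-N_1 .$$
Then $3\le L<N_2<3000q^{11}<N$. The number $\ell$ of Lemma 3.2 satisfies $\ell\le q^5L$, so $L\ell<10^7q^{27}\le N$.

The plan resembles the absorbing method of combinatorics: we reserve a subspace, decompose almost all of its complement, and use the reserve to absorb what is left.

*Step 1: the reserve.* Lemma 3.2 gives subspaces $Z\subseteq E$. Subtract multiples of the identity from the $A_j$ so that their compressions to $Z$ vanish, and then put $b=\mathcal A(I)/N$. We have $\mathcal A(P_E)=Lb$. Hence $E^\perp$ has dimension $(N-L)k$ and $\mathcal A(P_{E^\perp})=(N-L)b$.

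*Step 2: removing terms.* Suppose that a subspace $G$ has dimension $hk$, with $h>N_1$, and that $\mathcal A(P_G)=hb$. Lemma 3.2 with $L=1$, applied to the compressions to $G$, gives a $k$-dimensional subspace of $G$ whose projection $P$ satisfies $\mathcal A(P)=b$. Start from $E^\perp$ and repeat this on the successive orthogonal complements. We obtain $N-N_2$ projections of rank $k$, each with value $b$. What remains is a subspace $G\subseteq E^\perp$ of dimension $N_1k$ with $\mathcal A(P_G)=N_1b$.

*Step 3: absorbing the remainder.* The space $W=E\oplus G$ has dimension $N_2k$, and $\mathcal A(P_W)=N_2b$. Let $B_j$ be the compression of $A_j$ to $W$. Let $H$ be the orthogonal complement of $Z$ in $W$, so that $\dim H=k(N_1+1)$. The compression of $B_j$ to $Z$ vanishes, which means $B_jZ\subseteq H$. Hence the ranges of all the $B_j$ lie in
$$T=H+B_1H+\dots+B_mH,\qquad \dim T\le q^2k(3q^4+1)\le3q^7\le Mq .$$
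Since $B_j$ is Hermitian, $B_j=P_TB_jP_T$. In particular, $B_j\bullet P_T=N_2b_j$.

Apply Proposition 3.3 to $P_T$ and the $B_j$. In an orthonormal basis of $T$, write the terms as $F_iF_i^{\rm H}$, $i=1,\dots,N_2$, where $F_i$ has $k$ columns. The matrix $[F_1,\dots,F_{N_2}]$ has orthonormal rows of length $N_2k$. Append rows to make it a unitary matrix $[U_1,\dots,U_{N_2}]$, and extend the basis of $T$ to an orthonormal basis of $W$. In this basis the projections $U_iU_i^{\rm H}$ have rank $k$, sum to $P_W$, and satisfy
$$A_j\bullet U_iU_i^{\rm H}=B_j\bullet F_iF_i^{\rm H}.$$
The right-hand side equals $b_j$, except possibly when $j=m$ and $i>N_2-2$. Listing these projections after those of Step 2 gives (2.1). □

### 3.2 Proof of Theorem 2.2

Write $X=VV^{\rm H}$, where $V$ has $r$ independent columns. Apply Lemma 3.2 with $L=1$ to the matrices $V^{\rm H}A_jV$, and take $Y=VP_EV^{\rm H}$. □

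### 3.3 Proof of Theorem 2.3

If $r\le k$, take $X_i=X/N$. Otherwise let $M$ be the power of two with $r-k<M\le2(r-k)$. Apply Lemma 3.1 with $\kappa=k$ for $\log_2M$ rounds. This shows that every positive semidefinite matrix of rank at most $r$ splits into $M$ positive semidefinite terms of rank at most $k$ with equal values of $\mathcal A$.

Since $N\ge M$, the decompositions of $X$ into $N$ positive semidefinite terms of rank at most $k$ form a nonempty compact set. Choose one that minimizes $\sum_i\|\mathcal A(X_i)\|^2$. Suppose that two of the vectors $\mathcal A(X_i)$ differ, and select $M$ terms that include these two. Their sum has rank at most $r$, so it can be split again into $M$ terms with equal values. By strict convexity this lowers the objective, a contradiction. □

## 4 Application in Semidefinite Programming

**Corollary 4.1.** *Let $\mathcal F\subseteq\mathcal H^n_+$ be defined by at most $k^2+2k-1$ linear equations or inequalities, and let $X\in\mathcal F$ have rank $r$. If $N$ is as in Theorem 2.1 or Theorem 2.3, then $X$ is the average of $N$ members of $\mathcal F$ of rank at most $k$. If $X$ minimizes a linear function over $\mathcal F$, so does each of these members.*

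*Proof.* The matrices $NX_i$ give the same values to the constraints as $X$ does. Their objective values average to that of $X$. When $X$ is optimal, none of these values is below the optimum, so all equal it. □

For instance, let $X$ be a transmit covariance matrix subject to power and interference constraints. The corollary realizes $X$ exactly as the average over $N$ equal time slots, each of which uses at most $k$ data streams and satisfies all the constraints on its own.

## 5 Theoretical Implications

### 5.1 Rank-one decompositions with group constraints

Let $r=Nk$ with $N\ge N_0(k)$. Each $X_i$ in Theorem 2.1 then has rank exactly $k$. By [12, Theorem 2.1], it splits into $k$ rank-one terms that share its inner products with $A_1$ and $A_2$ equally. We obtain a decomposition $X=\sum_{i=1}^rx_ix_i^{\rm H}$ with two properties:

- every term carries its exact share for $A_1$ and $A_2$;
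- every one of the $N$ consecutive groups of $k$ terms carries its exact share for $A_3,\dots,A_{m-1}$.

In particular, any $k^2+2k-1$ traceless Hermitian matrices of such an order $r$ have a common orthonormal basis in which all their $k\times k$ diagonal blocks are traceless.

### 5.2 Real symmetric matrices

Theorems 2.1–2.3 hold for real symmetric data and real terms, with $m=k(k+3)/2$ and with the threshold $10^7(k+1)^{27}$ for all $k\ge1$. Examples 1 and 2 again show that the counts are sharp.

Indeed, the proofs use only that $m+1$ is the dimension of the space of self-adjoint $q\times q$ matrices and that $m+1\le q^2$. The argument of Section 3.1 for $k\ge2$ works equally for $k=1$. In Lemmas 3.1 and A.1, the dimensions $(\kappa+1)^2$ and $\rho^2$ become $(\kappa+1)(\kappa+2)/2$ and $\rho(\rho+1)/2$. In Lemma C.1, the sphere $\partial K$ has dimension $k+2$, the projective space is real, and $H_2,H_3$ become $H_1,H_2$.

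## 6 Algorithm

For fixed $k$, the decomposition in Theorem 2.1 can be found in a number of operations polynomial in $n$ and $N$. Here an operation is a real arithmetic operation, a comparison, or the extraction of a real root of a univariate polynomial. The case $k=1$ is in [2, 12].

For $k\ge2$ we use [10, Theorem 1.2]. For a solvable system of $p$ quadratic equations in $\nu$ real unknowns, it computes a solution, expressed through a root of a univariate polynomial, in $\nu^{O(p)}$ arithmetic operations.

1. Normalize so that $X=I_{Nk}$.
2. While $N>N_0(k)$, solve $U^{\rm H}U=I_k$ and $\mathcal A(UU^{\rm H})=\mathcal A(I)/N$ for an $Nk\times k$ matrix $U$. These are $k^2+m$ quadratic equations, solvable by Theorem 2.2. Record the term $UU^{\rm H}$, compress to the orthogonal complement of its range, and decrease $N$ by one.
3. Solve (2.1) for the remaining $N_0(k)$ terms. This quadratic system in the factors has size depending only on $k$, and it is solvable by Theorem 2.1.

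We make no claim about bit complexity or practical efficiency.

## References

[1] W. Ai, Y.W. Huang and S. Zhang. On the low rank solutions for linear matrix inequalities. *Mathematics of Operations Research*, 33: 965–975, 2008.

[2] W. Ai, Y.W. Huang and S. Zhang. New results on Hermitian matrix rank-one decomposition. *Mathematical Programming*, 128: 253–283, 2011.

[3] W. Ai and S. Zhang. Strong duality for the CDT subproblem: A necessary and sufficient condition. *SIAM Journal on Optimization*, 19: 1735–1756, 2009.

[4] Y.H. Au-Yeung and Y.T. Poon. A remark on the convexity and positive definiteness concerning Hermitian matrices. *Southeast Asian Bulletin of Mathematics*, 3: 85–92, 1979.

[5] T. Banakh, E. Jabłońska and W. Jabłoński. The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\mathbf R^n$. arXiv:1805.01997.

[6] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete and Computational Geometry*, 13: 189–202, 1995.

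[7] A. Barvinok. A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete and Computational Geometry*, 25: 23–31, 2001.

[8] T. Damm and H. Faßbender. Simultaneous hollowisation, joint numerical range, and stabilization by noise. arXiv:1910.08813.

[9] M.G. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. *Inventiones Mathematicae*, 199: 287–292, 2015.

[10] D. Grigoriev and D.V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity*, 14: 20–52, 2005.

[11] C. He, B. Jiang and X. Zhu. Quaternion matrix decomposition and its theoretical implications. arXiv:2109.05405.

[12] Y.W. Huang and S. Zhang. Complex matrix decomposition and quadratic programming. *Mathematics of Operations Research*, 32: 758–768, 2007.

[13] D.G. Larman and C.A. Rogers. Paths in the one-skeleton of a convex body. *Mathematika*, 17: 293–314, 1970.

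[14] C.K. Li and Y.T. Poon. Quantum error correction and generalized numerical ranges. arXiv:0812.4772.

[15] Yu. Lyubich and A. Markus. Connectivity of level sets of quadratic forms and Hausdorff–Toeplitz type theorems. *Positivity*, 1: 239–254, 1997.

[16] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23: 339–358, 1998.

[17] J.F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28: 246–267, 2003.

## A Proof of Lemma 3.1

The first lemma is the dimension count of [6, 16].

**Lemma A.1.** *Let $\mathcal E\subseteq\mathcal H^s$ be defined by $p$ real linear equations. Consider either*

- *$K=\mathcal E\cap\mathcal H^s_+$, with $\rho(Y)=\operatorname{rank}Y$; or*
- *$K=\{Y\in\mathcal E:-I\preceq Y\preceq I\}$, with $\rho(Y)=\operatorname{rank}(I-Y^2)$.*

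*Then each set $\{Y\in K:\rho(Y)\le\kappa\}$ is closed and is a union of faces of $K$. If $Y$ lies in a face $G$, then $\rho(Y)^2\le p+\dim G$.*

*Proof.* Closedness is clear. Suppose that $Y$ is interior to a segment in $K$. Its eigenvectors for the eigenvalue $0$ (in the second case, $\pm1$) are eigenvectors of both endpoints, with the same eigenvalue. Hence $\rho\le\rho(Y)$ on the smallest face containing $Y$.

The remaining eigenvectors of $Y$ span a space of dimension $\rho(Y)$. The Hermitian matrices $D$ supported on it that satisfy the homogeneous equations form a space of dimension at least $\rho(Y)^2-p$. For each such $D$ and small $\varepsilon$, the matrices $Y\pm\varepsilon D$ lie in $K$, hence in $G$. □

The second is a version of the connectedness of the one-skeleton of a convex body; compare [13].

**Lemma A.2.** *Let $K$ be a compact convex set, and let $S$ be a union of faces of $K$ that contains all its extreme points. If $S$ is the disjoint union of nonempty closed sets $S_1,S_2$, then some one-dimensional face of $K$ meets both, and hence is not contained in $S$.*

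*Proof.* Let $G$ be a face of least dimension that meets both sets. Then $\dim G\ge1$. As $G$ is connected, it is not contained in $S$. Since $S$ is a union of faces, $S\cap G$ lies in the relative boundary of $G$.

Suppose $\dim G\ge2$. For each unit vector $u$ parallel to the affine hull of $G$, let $G_u$ be the proper face on which $\langle u,\cdot\rangle$ attains its maximum over $G$. It contains an extreme point of $K$, so by minimality it meets exactly one of $S_1,S_2$. The sets $\{u:G_u\cap S_a\ne\emptyset\}$, $a=1,2$, are closed by compactness. They are nonempty because every relative boundary point of $G$ lies in some $G_u$. They therefore partition a connected sphere, which is impossible. □

*Proof of Lemma 3.1.* If $\operatorname{rank}Y\le\kappa$, take $Y_1=Y_2=Y/2$. Otherwise, decreasing $e$ if necessary, assume that $Y=I_{\kappa+e}$ with $e\ge1$. Put
$$K=\{D:\mathcal A(D)=0,\ -I\preceq D\preceq I\},\qquad S=\{D\in K:\operatorname{rank}(I-D^2)\le\kappa\}.$$
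By Lemma A.1, $S$ contains every face of dimension at most one. By Lemma A.2, it is connected.

Let $S_\pm$ consist of those $D\in S$ that have the eigenvalue $\pm1$ with multiplicity at least $\lceil e/2\rceil$. These closed sets cover $S$, and $S_-=-S_+$, so both are nonempty. Hence they have a common point $D$. Take $Y_1=(I+D)/2$ and $Y_2=(I-D)/2$. □

## B Proof of Lemma 3.2

The choice of a center below follows the Helly argument for Rado's centerpoint theorem. Mixing with vectors from a scalar compression is a device from the study of star-shaped numerical ranges; see [14].

Put $p=q^2(3+k(L-1))$, so that $\ell=q^2p<n$.

*Step 1: choosing a center.* For $\lambda\in\mathbf R^m$, let $B_\lambda=\sum_j\lambda_jA_j$, and let $\nu(\lambda)$ be its $(p+1)$-st smallest eigenvalue. Consider the compact convex sets
$$C=\Big\{\frac{\mathcal A(I-Q)}{n-\ell}:\ Q\succeq0,\ \operatorname{tr}Q=\ell\Big\},\qquad C_\lambda=\{c\in C:\lambda^{\rm T}c\ge\nu(\lambda)\}.$$
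Given $m+1$ values of $\lambda$, take a projection $Q$ of rank $\ell$ whose range contains orthonormal eigenvectors for the $p$ smallest eigenvalues of each $B_\lambda$. On the orthogonal complement of this range, the compression of each $B_\lambda$ is at least $\nu(\lambda)I$. So the corresponding point of $C$ lies in all $m+1$ sets $C_\lambda$. By Helly's theorem, some $c$ lies in every $C_\lambda$.

Replace $A_j$ by $A_j-c_jI$, which does not affect the assertion. We then have:

(a) every $B_\lambda$ is negative semidefinite on some subspace of dimension $p+1$;

(b) $\mathcal A(I)=\mathcal A(Q)$ for some $Q\succeq0$ with $\operatorname{tr}Q=\ell$.

*Step 2: neutral vectors.* Call $x$ *neutral* if $\mathcal A(xx^{\rm H})=0$. We claim that every subspace $W$ of codimension at most $p-q^2$ contains a neutral unit vector.

Let $x$ minimize $\|\mathcal A(xx^{\rm H})\|$ over the unit vectors of $W$, and put $\lambda=\mathcal A(xx^{\rm H})$. By (a), there is a unit vector $v\in W$ with $v^{\rm H}B_\lambda v\le0$ that is orthogonal to $x,A_1x,\dots,A_mx$, since at most $p$ linear conditions are imposed. For $0\le\tau\le1$, the unit vector $y=\sqrt{1-\tau}\,x+\sqrt\tau\,v$ satisfies
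$$\mathcal A(yy^{\rm H})=(1-\tau)\lambda+\tau\mathcal A(vv^{\rm H}).$$
The derivative of the squared norm of this expression at $\tau=0$ is $2(v^{\rm H}B_\lambda v-\|\lambda\|^2)$. Minimality forces $\lambda=0$, which proves the claim.

*Step 3: constructing the subspaces.* By (b), the matrix $(Lk/n)Q$ solves
$$Y\succeq0,\qquad\mathcal A(Y)=\tfrac{Lk}n\mathcal A(I),$$
and its trace is less than one. The solutions of least trace form a compact face. By Lemma A.1, an extreme point $Y$ of this face has rank at most $k$. Write $Y=\sum_{i=1}^k\sigma_iu_iu_i^{\rm H}$, with orthonormal $u_i$ and $0\le\sigma_i\le1$.

Choose neutral unit vectors $v_1,\dots,v_k$ in turn, with $v_i$ orthogonal to $u_1,\dots,u_k$, to the earlier $v$'s, and to $A_1u_i,\dots,A_mu_i$. The vectors
$$y_i=\sqrt{\sigma_i}\,u_i+\sqrt{1-\sigma_i}\,v_i$$
are orthonormal, and $\sum_i\mathcal A(y_iy_i^{\rm H})=\mathcal A(Y)$.

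Next choose $(L-1)k$ neutral unit vectors $z$ in turn. Take each one orthogonal to all the $y_i$, to the earlier $z$'s, and to the images of the earlier $z$'s under all the $A_j$.

Step 2 permits both choices. They impose at most $2k-1+m$ and $k+q^2k(L-1)$ conditions, respectively, and both numbers are at most $p-q^2=2q^2+q^2k(L-1)$.

Let $Z$ be the span of the $z$'s, and let $E=Z\oplus\operatorname{span}\{y_1,\dots,y_k\}$. The compressions to $Z$ vanish, and $\mathcal A(P_E)=\mathcal A(Y)$. □

## C Proof of Proposition 3.3

We begin with a connectedness statement. For $k=1$ and a trace normalization, it is the theorem of Lyubich and Markus [15] in projective form. The obstruction in the proof is the classical one to embedding a projective space as a hypersurface in a sphere. A related embedding argument appears in [7].

**Lemma C.1.** *Let $s\ge k+2$, and let $\mathcal E\subseteq\mathcal H^s$ be defined by $m$ real linear equations. Suppose that $K=\mathcal E\cap\mathcal H^s_+$ is nonempty and compact. Then $\Sigma=\{Y\in K:\operatorname{rank}Y\le k\}$ is path-connected, and its convex hull is $K$.*

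*Proof.* By Lemma A.1, $\Sigma$ contains the extreme points of $K$, so its convex hull is $K$. As $\Sigma$ is semialgebraic, it suffices to prove that it is connected. Suppose that it is the disjoint union of nonempty closed sets $\Sigma_1,\Sigma_2$.

For a $q$-dimensional subspace $R$, let $K_R$ be the set of matrices in $K$ with range in $R$. Let $\Omega$ be the set of those $R$ for which $K_R$ meets both $\Sigma_1$ and $\Sigma_2$. It is closed by compactness. Lemma A.2 gives a one-dimensional face that meets both sets and is not contained in $\Sigma$. By Lemma A.1, its relative interior points have rank exactly $q$. The range of such a point belongs to $\Omega$, so $\Omega\ne\emptyset$.

We show that $\Omega$ is open. Let $R\in\Omega$. The convex set $K_R$ cannot lie in $\Sigma$, so it contains a matrix that is positive definite on $R$. Its affine hull therefore consists of all matrices in $\mathcal E$ supported on $R$, and its relative boundary is $K_R\cap\Sigma$. This boundary is disconnected. Hence $K_R$ is a segment, with one endpoint in each $\Sigma_a$. Since $q^2=m+1$, the $m$ equations are linearly independent on the matrices supported on $R$.

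For $R'$ near $R$, choose an orthonormal basis of $R'$ that depends continuously on $R'$. In this basis the solutions supported on $R'$ form a line $G+\tau D$, where $G\succ0$ and $D\ne0$ can be chosen continuously in $R'$. The matrix $D$ is indefinite because $K$ is bounded. The endpoints of $K_{R'}$ occur at $\tau=-1/\lambda$, where $\lambda$ is the largest or the smallest eigenvalue of $G^{-1}D$, so they vary continuously. The sets $\Sigma_1,\Sigma_2$ are at positive distance, and therefore $R'\in\Omega$.

The Grassmannian is connected, so every $R$ belongs to $\Omega$. Restricting to the matrices supported on one fixed subspace of dimension $k+2$, we may now assume that $s=k+2$. Adding the midpoints of two of the segments $K_R$ shows that $K$ contains a positive definite matrix. Thus $\dim K=(k+2)^2-m=2k+4$. The relative boundary $\partial K$ consists of the singular matrices in $K$ and is a sphere of dimension $2k+3\ge5$.

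Cover this sphere by the open sets $O_1=\partial K\setminus\Sigma_2$ and $O_2=\partial K\setminus\Sigma_1$. Their intersection consists of the matrices in $K$ of rank exactly $k+1$. Define a continuous map
$$\mu:\mathbf{CP}^{k+1}\to O_1\cap O_2,\qquad\mu(v)=\text{the midpoint of }K_{v^\perp}.$$
Taking the kernel of a matrix is a continuous left inverse of $\mu$. Use homology with coefficients in $\mathbf Z/2$, and let $\gamma$ be the nonzero class in $H_2(\mathbf{CP}^{k+1})$, which is represented by every projective line. Then $\mu_*\gamma\ne0$.

Take $Y\in\Sigma_1$. Its kernel has dimension at least two, so it contains a projective line $\Lambda$. For every $v\in\Lambda$, the matrix $Y$ is an endpoint of $K_{v^\perp}$. The homotopy $(1-\tau)\mu(v)+\tau Y$ therefore contracts $\mu|_\Lambda$ inside $O_1$. Thus $\mu_*\gamma$ vanishes in $H_2(O_1)$, and by symmetry also in $H_2(O_2)$. This contradicts the exactness of the Mayer–Vietoris sequence
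$$0=H_3(\partial K)\longrightarrow H_2(O_1\cap O_2)\longrightarrow H_2(O_1)\oplus H_2(O_2).\qquad\square$$

The next lemma replaces real weights by integer weights. The idea of extending paths periodically along a lattice comes from [5, Theorem 4].

**Lemma C.2.** *Let $\Sigma$ be a compact path-connected subset of a Euclidean space, with convex hull $K$ of dimension $d$. There are $B_0,\dots,B_d\in\Sigma$ such that, for every $Y\in K$ and every integer $j\ge0$, the point*
$$jY+2d(B_0+\dots+B_d)$$
*is a sum of $j+2d(d+1)$ points of $\Sigma$.*

*Proof.* The case $d=0$ is trivial. Let $B_0,\dots,B_d$ span a simplex of largest volume with vertices in $\Sigma$. By maximality, its barycentric coordinates $\xi_0,\dots,\xi_d$ have absolute value at most one on $\Sigma$, hence on $K$.

By Carathéodory's theorem, $jY$ is a nonnegative combination of $d+1$ points of $\Sigma$ with total weight $j$. Removing the integer parts of the weights reduces the problem to the case $j\le d$.

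Put $\xi=(\xi_1,\dots,\xi_d)$, and choose paths $\gamma_i:[0,1]\to\Sigma$ from $B_0$ to $B_i$. Define $g:\mathbf R^d\to\mathbf R^d$ by
$$g(t)=\sum_{i=1}^d\Big(\lfloor t_i\rfloor e_i+\xi\big(\gamma_i(t_i-\lfloor t_i\rfloor)\big)\Big).$$
This map is continuous, and $g(t)-t$ is bounded. By Brouwer's theorem, applied to $t\mapsto y+t-g(t)$, it takes every value $y$.

Taking $y=j\xi(Y)$, we obtain $Q_1,\dots,Q_d\in\Sigma$ such that
$$n_l=j\xi_l(Y)-\sum_{i=1}^d\xi_l(Q_i)$$
is an integer for $l=1,\dots,d$. The same holds for $l=0$, because $\sum_{l=0}^dn_l=j-d$. Moreover $|n_l|\le j+d\le2d$. Hence
$$jY+2d\sum_lB_l=\sum_iQ_i+\sum_l(n_l+2d)B_l$$
is a sum of the required kind. □

Fix $A_1,\dots,A_m$ and $b\in\mathbf R^m$. Call $Q$ a *share* if $Q\succeq0$, $\operatorname{rank}Q\le k$ and $\mathcal A(Q)=b$.

**Lemma C.3.** *Let $Y\succeq0$ have rank $s$, and suppose that $\mathcal A(Y)=wb$ for an integer $w\ge\max\{2,2s^5\}$. Then $Y$ is either a sum of $w$ shares, or a sum of $w-2$ shares and a positive semidefinite matrix of rank at most $q$.*

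*Proof.* We first treat $s\le q$, using only $w\ge2$. If $s\le k$, then $Y/w$ is a share. If $s=q$, normalize so that $Y=I_q$. Since $m<q^2$, there is a Hermitian $D\ne0$ with $\mathcal A(D)=0$. Scale it so that $-I\preceq D\preceq I$ and $-1$ is an eigenvalue. Then $(I+D)/w$ is a share, and $(I+D)/w\preceq I$. We can therefore subtract shares one at a time until $w=2$.

Now let $s\ge k+2$, and use induction on $s$. Normalize so that $Y=I_s$. Replacing the $A_j$ by an invertible linear recombination, assume that $b=(0,\dots,0,\theta)$ with $\theta\ge0$. Put $t=\lfloor w/s\rfloor\ge2s^4$ and
$$\hat K=\{Q\succeq0:\operatorname{tr}Q=1,\ A_j\bullet Q=0\text{ for }j<m\}.$$
This compact set contains $I/s$. By Lemma C.1, its subset $\hat\Sigma$ of matrices of rank at most $k$ is connected and has convex hull $\hat K$. Consider the function
$$\psi(Q)=A_m\bullet Q-t\theta\,\lambda_{\max}(Q),\qquad Q\in\hat\Sigma .$$
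Since $A_m\bullet(I/s)=w\theta/s\ge t\theta$, some $Q\in\hat\Sigma$ has $A_m\bullet Q\ge t\theta$, and hence $\psi(Q)\ge0$. By connectedness, only two cases can occur.

*Case 1: $\psi(Q)=0$ for some $Q\in\hat\Sigma$.* Then $Q'=Q/(t\lambda_{\max}(Q))$ is a share, and $I-tQ'$ is positive semidefinite and singular. Its value under $\mathcal A$ is $(w-t)b$, where
$$w-t\ge\frac{s-1}{s}\,w\ge2(s-1)^5 .$$
The induction hypothesis applies to $I-tQ'$ and finishes this case.

*Case 2: $\psi>0$ on $\hat\Sigma$.* Then $A_m\bullet Q>0$ throughout $\hat K$, and in particular $\theta>0$. Thus
$$K=\{Q\succeq0:\mathcal A(Q)=b\}=\{\theta Q/(A_m\bullet Q):Q\in\hat K\}$$
is compact, of dimension $d\le s^2-1$. The inequality $\psi>0$ shows that every share is $\preceq I/t$. By Lemma C.1, the shares form a compact path-connected set with convex hull $K$.

Take $B_0,\dots,B_d$ from Lemma C.2, and put $u=2d(d+1)$. Then $u\le2s^4\le t<w$. Consequently $I-2d\sum_lB_l$ is positive semidefinite and has value $(w-u)b$. It therefore equals $(w-u)Y'$ for some $Y'\in K$. By Lemma C.2, $I$ is a sum of $w$ shares. □

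*Proof of Proposition 3.3.* Put $b=\mathcal A(X)/N$ and $w_0=2(3q)^5=486q^5$, so that $N=Mw_0$. Apply Lemma 3.1 with $\kappa=q$ and all $m$ matrices for $\log_2M$ rounds. This gives $X=Y_1+\dots+Y_M$ with
$$Y_i\succeq0,\qquad\operatorname{rank}Y_i\le2q,\qquad\mathcal A(Y_i)=w_0b .$$

Process the $Y_i$ in order, carrying a positive semidefinite remainder $R$. At each stage, $R$ is either zero or a matrix of rank at most $q$ with $\mathcal A(R)=2b$; initially it is zero. The matrix $R+Y_i$ has rank at most $3q$, and its value is $w_0b$ or $(w_0+2)b$, respectively. Lemma C.3 splits it into shares and a new remainder of the same kind.

At the end, $X$ is either a sum of $N$ shares, or a sum of $N-2$ shares and a remainder $R$ of rank at most $k+1$ with $\mathcal A(R)=2b$. In the second case, apply Lemma 3.1 to $R$ with $\kappa=k$, $e=1$ and the matrices $A_1,\dots,A_{m-1}$. The two resulting terms are $X_{N-1}$ and $X_N$, and (2.1) holds. □
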